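# The Worst-Case Price of Circular Noise for Location Privacy on Connected Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny and Gambs proved that if the user of a location-based service moves inside a disc, every noise function satisfying $\ell$-privacy can be replaced by a circular one with the same expected loss. They asked what remains of this theorem on other regions. We answer this question for connected regions $\mathcal X\subseteq\mathbb E^n$, $n\ge2$, and nondecreasing distinguishability functions $\ell$. The answer involves explicit numbers $\Gamma_p(\mathcal X)\in[1,\infty]$ that compare the moments of the displacement sets of $\mathcal X$ with those of balls. When $\Gamma_0$ is finite, every private noise can be replaced by a private circular noise whose magnitude is stochastically at most $\Gamma_0$ times the original one. No smaller factor works for all $\ell$. For the mean squared error, the price of using circular noise, in the worst case over $\ell$, is exactly $\Gamma_2^2$. For the loss $d^p$ with $p>0$, it is $\Gamma_p^p$ up to a factor bounded independently of the region and the dimension. This factor is below $1.15$ for the distance loss in the plane. Finally, for a fixed $\ell$ that admits a private noise, the original theorem holds unchanged if and only if the distinguishability obtained by chaining the privacy constraints is invariant under rotations.

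**Keywords.** Location privacy, Differential privacy, Symmetric mechanisms, Circular noise functions, Symmetrization, Brunn–Minkowski inequality.

## 1 Introduction

A location-based service (LBS) needs an approximate position of its user, who may not want to disclose the exact one. The simplest protection is to add a random vector, drawn from a fixed density called the noise function, before sending the position. The notion of $\ell$-privacy of ElSalamouny and Gambs [1] specifies what this noise must achieve. For two locations at distance $d$ in the user's region $\mathcal X$, the probabilities of any observation may differ by a factor of at most $e^{\ell(d)}$. Geo-indistinguishability [3] and $(D,\varepsilon)$-location privacy [1] are two instances.

Among noise functions, the circular (*i.e.*, rotation-invariant) ones are especially convenient, since they are described by a function of one variable and are easy to sample. The main result of [1], its Theorem 23, shows that this convenience is free when $\mathcal X$ is a disc: for every private noise function and every loss function, some private circular noise function has the same expected loss.

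Real regions, such as a valley or a road network, are not discs, and the conclusion of [1] asks whether this theorem or a similar one covers them. The same authors later extended it to regions of non-zero area for particular choices of $\ell$, including geo-indistinguishability [2].

For general $\ell$ the proof in [1] does not carry over. It averages the noise function over rotations, and the average may be insufficiently private in the directions in which $\mathcal X$ is long. We show that the statement itself fails, and we determine by how much. In place of averaging, we replace each level set of the noise function by a ball. Privacy survives, after a dilation, provided that the radius assigned to a set is superadditive under Minkowski sums. The choice of this radius depends on the measure of utility. Matching volumes is best possible for the distribution of the error, and matching moments of inertia is best possible for the mean squared error.

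Throughout, we consider noise-adding mechanisms in $\mathbb E^n$, $n\ge 2$, and nondecreasing $\ell$. The contributions and the plan of the paper are as follows.

- After discussing earlier work (Section 2), we set up the model and define the eccentricities $\Gamma_p(\mathcal X)$ of a region (Section 3).
- For $(D,\varepsilon)$-location privacy on a connected region, we bound from below the advantage of non-circular noise over all circular noise (Section 4).
- We prove upper bounds for all $\ell$ (Section 5). Circular noise functions are general up to a dilation by $\Gamma_0(\mathcal X)$ when this number is finite, and the factor is the best possible for each connected region (Theorem 10). On each connected region, their worst-case price is exactly $\Gamma_2(\mathcal X)^2$ for the mean squared error. For other power losses we determine it up to an explicit constant (Theorem 11).
- For a connected region and a fixed $\ell$ admitting a private noise, we give a necessary and sufficient condition for the conclusion of [1, Theorem 23] to hold unchanged (Section 6).
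- We evaluate the constants on convex regions and compare them with what averaging gives (Section 7), and we conclude in Section 8.

## 2 Related Work

The closest results are [1, Theorem 23] and its extension in [2]. The extension treats instances of $\ell$ for which privacy on a region of non-zero area already implies privacy on the whole plane. It is used there to prove that planar Laplace noise is optimal for geo-indistinguishability under every increasing loss. Koufogiannis, Han and Pappas [4] had proved the optimality of Laplace noise for the mean squared error on the whole space. In all these settings circular noise costs nothing. Our subject is the exact boundary of this phenomenon and the cost beyond it.

For standard differential privacy, Geng and Viswanath [5] proved that staircase noise is optimal on the line. Soria-Comas and Domingo-Ferrer [6] considered multivariate noise obtained by repeatedly enlarging a central set by the sensitivity set, and the test functions of Section 4 are of this type. Kulesza, Suresh and Wang [7] proved the optimality of staircase noise in every dimension when sensitivity and error are measured in the same norm; see also Melbourne, Diaz and Asoodeh [8]. The idea of rearranging level sets with the help of the Brunn–Minkowski inequality comes from this line of work. In our problem the sensitivity sets are not balls for the norm of the error, they need not be convex, and there is one for every distance.

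Volume arguments in differential privacy go back to Hardt and Talwar [9]. Awan and Slavković [10] use volume to compare $K$-norm mechanisms with each other. The comparison made here is between all noise functions and all circular ones.

Our geometric tools are classical. We use the Brunn–Minkowski inequality and its weighted form due to Borell [11] and Brascamp and Lieb [12], both surveyed in [13]. The inequality for moments of inertia in Lemma 8 is due to Hadwiger [14] for convex bodies. We need it for non-convex symmetric sets and therefore include a proof, without claiming the idea as new.

## 3 A Framework for Comparing Noise Functions

This section recalls the model of [1] and introduces the quantities that appear in our results. We write $B_r$ for the closed ball of radius $r$ about the origin, $\operatorname{vol}$ for Lebesgue measure, and $\beta=\operatorname{vol}(B_1)$. A set $A$ is *symmetric* if $A=-A$. We use the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

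### 3.1 Noise Functions and $\ell$-Privacy

A *region* is any set $\mathcal X\subseteq\mathbb E^n$ with at least two points. Its displacements and distances are
$$V_{\mathcal X}=\{j-i: i,j\in\mathcal X\},\qquad \Delta_{\mathcal X}=\{|v|: v\in V_{\mathcal X},\ v\neq0\}.$$
For $t>0$, let $K_t$ be the closure of $V_{\mathcal X}\cap B_t$. This set is compact and symmetric, and it contains $0$. We also put
$$V^\circ=\{v: |v|\in\Delta_{\mathcal X}\cup\{0\}\}.$$
If $\mathcal X$ is connected, then $\Delta_{\mathcal X}\cup\{0\}$ is an interval, being a continuous image of $\mathcal X\times\mathcal X$. In that case $V^\circ$ is a ball (open or closed) or the whole space.

A *distinguishability function* is a nondecreasing map $\ell:[0,\infty)\to[0,\infty]$ with $\ell(0)=0$. We assume that $\ell(t)<\infty$ for some $t\in\Delta_{\mathcal X}$, as otherwise there is no privacy requirement. For $(D,\varepsilon)$-location privacy, $\ell$ equals $\varepsilon>0$ on $(0,D]$ and $\infty$ beyond $D$.

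A symmetric mechanism reports $i+U$ at location $i$, where $U$ has a fixed density $F$, the *noise function*. As in [2], any probability density is allowed. The privacy of the mechanism translates into the following condition on $F$.

**Definition 1.** ($\ell$-private noise function) A noise function $F$ is $\ell$-private on $\mathcal X$ if for every $v\in V_{\mathcal X}$,
$$F(u+v)\ge e^{-\ell(|v|)}F(u)\quad\text{for almost every }u. \tag{1}$$

A noise function is *circular* if it depends only on $|u|$. By rotation, a circular $\ell$-private function satisfies (1) for all $v\in V^\circ$.

The constraints (1) can be chained. For a set $V$ of vectors, define
$$c_V(v)=\inf\Big\{\sum_k\ell(|v_k|): v_k\in V,\ \sum_k v_k=v\Big\},\qquad \kappa_V(v)=\sup_{\alpha>0}\ \inf_{|b|<\alpha}c_V(v-b).$$
The sums are finite, and $c_V(0)=0$. The function $\kappa_V$ is the lower semicontinuous envelope of $c_V$. For $V=V_{\mathcal X}$ we write simply $c$ and $\kappa$, and we call $\kappa$ the *chained distinguishability*.

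The next lemma removes exceptional null sets, in the spirit of [2, Theorem 3].

**Lemma 2** (Pointwise form of privacy). *Suppose that a noise function $F$ satisfies (1) for all $v\in V$. Then $F$ has a Borel version with values in $[0,\infty]$, which is even if $F$ is even, such that*
$$F(u+v)\ge e^{-\kappa_V(v)}F(u)\quad\text{for all }u,v. \tag{2}$$
*In particular, if $F$ is $\ell$-private on $\mathcal X$, the version obtained for $V=V_{\mathcal X}$ satisfies*
$$F(u+v)\ge e^{-\ell(t)}F(u)\quad\text{for all }u,\ t>0,\ v\in K_t. \tag{3}$$

*Proof.* Let $F_k(u)$ be the mean of $F$ over $u+B_{1/k}$. This function is continuous and satisfies (1) at every $u$. Chaining gives $F_k(u+v)\ge e^{-c_V(v)}F_k(u)$, and continuity allows us to replace $c_V$ by $\kappa_V$. Hence $\limsup_kF_k$ satisfies (2). It equals $F$ almost everywhere by the Lebesgue differentiation theorem. Finally, $c\le\ell(t)$ on $V_{\mathcal X}\cap B_t$ because $\ell$ is nondecreasing, so $\kappa\le\ell(t)$ on $K_t$. ∎

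### 3.2 Utility Model

For a measurable loss function $L:[0,\infty)\to[0,\infty)$, the expected loss is $\Psi(F,L)=\mathbf E\,L(|U|)$. For the power loss $L(d)=d^p$ we write $\Psi_p(F)$. The $\alpha$-binary loss has expected value $P(|U|>\alpha)$. Noise vectors with densities $F$ and $F^\circ$ are always denoted by $U$ and $U^\circ$.

**Definition 3.** (Price of circularity) For $p>0$, the price $\Pi_p(\mathcal X)$ is the infimum of the numbers $C$ with the following property. For every $\ell$ and every $F$ that is $\ell$-private on $\mathcal X$ with $\Psi_p(F)<\infty$, there is a circular $F^\circ$ that is $\ell$-private on $\mathcal X$ and has $\Psi_p(F^\circ)\le C\,\Psi_p(F)$. If no such $C$ exists, the price is $\infty$.

In these terms, [1, Theorem 23] says that a disc has price $1$.

### 3.3 Eccentricity of a Region

For $p\ge0$ and a Borel set $A$, let $\rho_p(A)$ be the radius of the centred ball with the same $p$-th moment as $A$:
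$$\int_A|u|^p\,du=\frac{n\beta}{n+p}\,\rho_p(A)^{n+p}.$$
Among sets of a given volume, the centred ball has the smallest moment. Therefore $\rho_0(A)\le\rho_p(A)$.

**Definition 4.** (Eccentricity) The eccentricity of order $p\ge0$ of $\mathcal X$ is
$$\Gamma_p(\mathcal X)=\sup_{t\in\Delta_{\mathcal X}}\frac{t}{\rho_p(K_t)}=\sup_{t\in\Delta_{\mathcal X}}\left(\frac{\int_{B_t}|u|^p\,du}{\int_{K_t}|u|^p\,du}\right)^{1/(n+p)}\in[1,\infty].$$

It compares the displacements that must be protected with the full ball that a circular function protects on a connected region. If $\mathcal X$ is a convex body of diameter $W$, then $K_t\supseteq(t/W)V_{\mathcal X}$ for $t\le W$, and so
$$\Gamma_p(\mathcal X)=W/\rho_p(V_{\mathcal X}). \tag{4}$$

## 4 $(D,\varepsilon)$-Location Privacy on Connected Regions

We begin with $(D,\varepsilon)$-location privacy, which will turn out to be the worst case for circular noise. In this section $\mathcal X$ is connected, $D\in\Delta_{\mathcal X}$, and "private" refers to this model. We put $q=e^{-\varepsilon}$ and $K=K_D$. Let $K^{(k)}$ be the Minkowski sum of $k$ copies of $K$, with $K^{(0)}=\{0\}$.

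**Definition 5.** (Adapted stepping function) For $\alpha>0$, let
$$S_\alpha=\frac{\sum_{k\ge0}q^k\,\mathbf 1_{B_\alpha+K^{(k)}}}{\sum_{k\ge0}q^k\operatorname{vol}(B_\alpha+K^{(k)})}.$$

The denominator is finite because $K^{(k)}\subseteq B_{kD}$. If $u\in B_\alpha+K^{(k)}$ and $v\in K$, then $u+v\in B_\alpha+K^{(k+1)}$. Hence $S_\alpha(u+v)\ge qS_\alpha(u)$, and $S_\alpha$ is private. It is constant on $B_\alpha$.

A circular private function $F^\circ$ obeys stronger constraints. Since $V^\circ\supseteq B_D$, the version given by Lemma 2 for $V=V^\circ$ satisfies
$$F^\circ(u+v)\ge q^kF^\circ(u)\quad\text{for all }u,\ k\ge1,\ |v|\le kD. \tag{5}$$
We use this version in the rest of the section.

### 4.1 Probability of an Accurate Report

The first consequence of (5) is that a circular function cannot have a high peak.

**Proposition 6** (Peak of a circular function). *Let*
$$\Lambda=\frac{\sum_{k\ge1}q^k\operatorname{vol}(B_{kD})}{\sum_{k\ge1}q^k\operatorname{vol}(K^{(k)})},$$
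*and let $C>0$ satisfy $C^n<\Lambda$. For all sufficiently small $\alpha$, every circular private $F^\circ$ satisfies $C^n\sup F^\circ<S_\alpha(0)$.*

*Moreover, $\Lambda\to(D/\rho_0(K))^n$ as $\varepsilon\to\infty$. If $\mathcal X$ is a convex body, then $\Lambda=(D/\rho_0(K))^n$ for every $\varepsilon$.*

*Proof.* By (5),
$$F^\circ(u+v)\ge F^\circ(u)\,(1-q)\sum_{k\ge1}q^k\,\mathbf 1_{B_{kD}}(v).$$
Integrating over $v$ gives the first of the two relations
$$\sup F^\circ\le\frac1{(1-q)\sum_{k\ge1}q^k\operatorname{vol}(B_{kD})},\qquad S_\alpha(0)=\frac1{(1-q)\sum_{k\ge0}q^k\operatorname{vol}(B_\alpha+K^{(k)})},$$
and the second follows from Definition 5. The sets $K^{(k)}$ are compact. By dominated convergence, the last sum therefore tends to $\sum_{k\ge1}q^k\operatorname{vol}(K^{(k)})$ as $\alpha\to0$. This proves the first claim.

As $q\to0$, the numerator and denominator of $\Lambda$, each divided by $q$, tend to $\operatorname{vol}(B_D)$ and $\operatorname{vol}(K)$. If $\mathcal X$ is convex, then so is $K$, and $\operatorname{vol}(K^{(k)})=k^n\operatorname{vol}(K)$. ∎

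### 4.2 Expected Loss for Power Losses

For large $\varepsilon$, a good noise function has a narrow peak surrounded by a low plateau. The plateau of $S_\alpha$ has approximately the shape of $K$, while that of a circular function must fill a ball of radius $D$. The following proposition quantifies the difference.

**Proposition 7** (Power loss of a circular function). *Let $p>0$ and $0<C<(D/\rho_p(K))^p$. For all sufficiently large $\varepsilon$ there is an $\alpha>0$ such that every circular private $F^\circ$ satisfies $\Psi_p(F^\circ)>C\,\Psi_p(S_\alpha)$.*

*Proof.* Put $m=n+p$, $\eta=q^{1/m}$ and $\mu=\min_{a>0}(a^p+a^{-n})$. By scaling,
$$\inf_{a>0}\frac{a^m+r^m}{a^n}=\mu r^p\quad\text{for every }r\ge0. \tag{6}$$

We first bound the loss of $S_\alpha$. Keeping only the term $k=0$ in its normalizing constant gives
$$\Psi_p(S_\alpha)\le\frac nm\,\alpha^{-n}\sum_{k\ge0}q^k\rho_p(B_\alpha+K^{(k)})^m.$$
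Fix $a>0$, take $\alpha=a\eta$, and let $q\to0$. The term $k=0$ of the sum is $qa^m$. The term $k=1$ is $q(\rho_p(K)^m+o(1))$, since $K$ is compact. The other terms add up to $O(q^2)$. Thus
$$\Psi_p(S_{a\eta})\le\frac nm\,\eta^p\left(\frac{a^m+\rho_p(K)^m}{a^n}+o(1)\right). \tag{7}$$

Now let $F^\circ$ be circular and private, and put $h=\sup F^\circ$. By (5), $qh\beta D^n\le1$. We may therefore define $r\ge0$ by
$$h\beta(r^n+qD^n)=1.$$
For any point $u_0$, inequality (5) lets us write
$$F^\circ=qF^\circ(u_0)\,\mathbf 1_{u_0+B_D}+F_1,$$
where $0\le F_1\le h$ and $\int F_1\ge h\beta r^n$. Among functions with these two properties, $h\mathbf 1_{B_r}$ has the least $p$-th moment. Also, the $p$-th moment of $u_0+B_D$ is at least that of $B_D$. Letting $F^\circ(u_0)\to h$ and writing $r=b\eta$, we obtain
$$\Psi_p(F^\circ)\ge\frac nm\,h\beta\,(r^m+qD^m)=\frac nm\,\eta^p\,\frac{b^m+D^m}{b^n+\eta^pD^n}.$$
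By (6), the reciprocal of the last fraction is at most $(1/\mu+\eta^p)/D^p$. Hence, uniformly in $F^\circ$,
$$\Psi_p(F^\circ)\ge\frac nm\,\eta^p\big(\mu D^p-o(1)\big). \tag{8}$$
By (6) and the assumption on $C$, we can choose $a$ with $C(a^m+\rho_p(K)^m)/a^n<\mu D^p$. Comparing (7) and (8) finishes the proof. ∎

These separations do not rely on irregular densities. Convolving $S_\alpha$ with a continuous density of small compact support preserves privacy and changes the relevant losses arbitrarily little. The result is bounded and continuous, so it also meets the regularity conditions imposed in [1].

## 5 Circular Noise for Arbitrary Distinguishability Functions

We now construct circular noise functions whose guarantees meet the bounds of Section 4, for every $\ell$. The construction does not require $\mathcal X$ to be connected.

### 5.1 Superadditive Radii

We rely on two published inequalities.

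- **Brunn–Minkowski** [13]. For nonempty compact $A,A'\subset\mathbb E^n$, we have $\operatorname{vol}(A+A')^{1/n}\ge\operatorname{vol}(A)^{1/n}+\operatorname{vol}(A')^{1/n}$.
- **Borell–Brascamp–Lieb** [11, 12]. Let $p>0$, and let $\nu$ be a measure on a convex set $H\subseteq\mathbb E^n$ with a density $g\ge0$ such that $g^{1/p}$ is concave on $H$. For compact $A,A'\subseteq H$ of positive $\nu$-measure,
$$\nu\big(\tfrac12(A+A')\big)^{1/(n+p)}\ge\tfrac12\nu(A)^{1/(n+p)}+\tfrac12\nu(A')^{1/(n+p)}.$$

The second inequality does not apply to the density $|u|^p$, because $|u|$ is not concave. We therefore work one direction at a time. For $p>0$ and a unit vector $\theta$, put
$$M_\theta(A)=\left(\frac{\int_A|\langle u,\theta\rangle|^p\,du}{\int_{B_1}|\langle u,\theta\rangle|^p\,du}\right)^{1/(n+p)}.$$
With $\theta$ uniform on the unit sphere and $\theta_1$ its first coordinate, define
$$\sigma_p(A)=\mathbf E\,M_\theta(A),\qquad C_{n,p}=\frac{\mathbf E|\theta_1|^p}{\big(\mathbf E|\theta_1|^{p/(n+p)}\big)^{n+p}}.$$

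**Lemma 8** (Superadditivity). *Let $\rho$ be $\rho_0$, $\rho_2$, or $\sigma_p$ with $p>0$. For nonempty compact symmetric sets $A,A'$,*
$$\rho(A+A')\ge\rho(A)+\rho(A').$$
*In addition, every Borel set $A$ with $\rho_p(A)<\infty$ satisfies*
$$C_{n,p}^{-1/(n+p)}\rho_p(A)\le\sigma_p(A)\le\rho_p(A). \tag{9}$$

*Proof.* The case of $\rho_0$ is the Brunn–Minkowski inequality. Let $p>0$ and $m=n+p$. We claim that
$$M_\theta(A+A')\ge M_\theta(A)+M_\theta(A')\quad\text{for every }\theta. \tag{10}$$
Let $H=\{u:\langle u,\theta\rangle\ge0\}$, and let $\nu$ have density $\langle u,\theta\rangle^p$ on $H$. On symmetric sets $E$, the quantity $M_\theta(E)^m$ is a fixed multiple of $\nu(E\cap H)$. The sets $A\cap H$ and $A'\cap H$ are nonempty, and their sum lies in $(A+A')\cap H$.

If both have positive $\nu$-measure, (10) follows from the Borell–Brascamp–Lieb inequality, since $\nu$ is homogeneous of degree $m$. If one of them is $\nu$-null, (10) holds because translating a subset of $H$ by a vector of $H$ cannot decrease its $\nu$-measure. Averaging (10) over $\theta$ proves the assertion for $\sigma_p$.

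For $\rho_2$, take $p=2$. For every orthonormal basis $e_1,\dots,e_n$,
$$\rho_2(E)^m=\frac1n\sum_iM_{e_i}(E)^m. \tag{11}$$
If $A$ or $A'$ is null, (10) and (11) give the assertion directly. Otherwise consider
$$Q(\theta)=\frac{M_\theta(A)^m}{\rho_2(A)^m}-\frac{M_\theta(A')^m}{\rho_2(A')^m}.$$
This is the restriction to the sphere of a quadratic form, whose trace is zero by (11). Such a form vanishes at some unit vector, and its restriction to the orthogonal complement of that vector again has trace zero. By induction, $Q$ vanishes on all vectors of some orthonormal basis.

In this basis there are numbers $a_i\ge0$ such that
$$M_{e_i}(A)=a_i\rho_2(A),\qquad M_{e_i}(A')=a_i\rho_2(A'),\qquad \frac1n\sum_ia_i^m=1.$$
By (10), $M_{e_i}(A+A')\ge a_i(\rho_2(A)+\rho_2(A'))$. Substituting in (11) proves the assertion for $\rho_2$.

It remains to prove (9), for which we may assume $\rho_p(A)>0$. Let $\tau$ be the law of $u/|u|$ when $u$ has density proportional to $|u|^p\mathbf 1_A$. Then
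$$M_\theta(A)^m=\frac{\rho_p(A)^m}{\mathbf E|\theta_1|^p}\int|\langle z,\theta\rangle|^p\,d\tau(z).$$
In particular $\mathbf E\,M_\theta(A)^m=\rho_p(A)^m$, and Jensen's inequality gives the upper bound. The concavity of $x\mapsto x^{1/m}$ gives
$$M_\theta(A)\ge\frac{\rho_p(A)}{(\mathbf E|\theta_1|^p)^{1/m}}\int|\langle z,\theta\rangle|^{p/m}\,d\tau(z).$$
Averaging over $\theta$ yields the lower bound. ∎

### 5.2 Rounding the Level Sets

Privacy says that each level set of $F$, enlarged by $K_t$, lies inside a lower level set. A superadditive radius turns this inclusion into an inclusion between balls.

**Lemma 9** (Rounding preserves privacy). *Let $F$ be even and $\ell$-private on $\mathcal X$, taken in the version of Lemma 2. Let $\rho$ be $\rho_0$, $\rho_2$ or $\sigma_p$. In the last two cases, assume that $\Psi_2(F)$ or $\Psi_p(F)$, respectively, is finite. Suppose that $0<\Gamma<\infty$ and $\Gamma\rho(K_t)\ge t$ for all $t\in\Delta_{\mathcal X}$. For $h>0$ put*
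$$A_h=\{F>h\},\qquad r(h)=\rho(A_h),$$
*and define*
$$G(u)=\int_0^\infty\mathbf 1\{|u|<\Gamma r(h)\}\,dh.$$
*Then $0<\int G<\infty$, and $F^\circ=G/\int G$ is circular, nonincreasing in $|u|$, and $\ell$-private on $\mathcal X$.*

*Proof.* By Tonelli's theorem,
$$1=\beta\int_0^\infty\rho_0(A_h)^n\,dh,\qquad \Psi_p(F)=\frac{n\beta}{n+p}\int_0^\infty\rho_p(A_h)^{n+p}\,dh, \tag{12}$$
and $\int G=\beta\Gamma^n\int_0^\infty r(h)^n\,dh$. The last integral is positive, since $r(h)>0$ whenever $\operatorname{vol}(A_h)>0$. It is finite for $\rho=\rho_0$ by (12).

In the other two cases, choose $t\in\Delta_{\mathcal X}$ with $\ell(t)<\infty$. The set $K_t$ has positive volume because $\rho(K_t)>0$. Integrating (3) over $K_t$ shows that $F$ is bounded, so $r(h)=0$ for large $h$. Moreover $r(h)^n\le1+\rho_p(A_h)^{n+p}$, with $p=2$ in the case of $\rho_2$. Thus (12) again gives $\int G<\infty$.

We turn to privacy. Let $v\in V_{\mathcal X}$ have length $t>0$ with $\ell(t)<\infty$, and put $\gamma=e^{-\ell(t)}$. By (3),
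$$A_h+K_t\subseteq A_{\gamma h}.$$
Suppose that $r(h)>0$. Choose an increasing sequence of nonempty compact symmetric sets $E_j\subseteq A_h$ that exhausts $A_h$ up to a null set. By Lemma 8,
$$r(\gamma h)\ge\rho(E_j+K_t)\ge\rho(E_j)+\rho(K_t).$$
By monotone convergence $\rho(E_j)\to r(h)$, and therefore
$$\Gamma r(\gamma h)\ge\Gamma r(h)+t.$$
It follows that $|u|<\Gamma r(h)$ implies $|u+v|<\Gamma r(\gamma h)$. Integrating over $h$ gives $G(u)\le\gamma^{-1}G(u+v)$, which is (1). ∎

The assumption that $F$ is even costs nothing. Since $V_{\mathcal X}$ is symmetric, the function $\frac12(F(u)+F(-u))$ is $\ell$-private whenever $F$ is, and it gives the same law of $|U|$. We make this replacement in the next two proofs.

### 5.3 Generality of Circular Noise Functions

Our first main result supplies one circular function that serves all nondecreasing losses at once.

**Theorem 10** (Generality up to a sharp dilation). *Let $\mathcal X$ be a region, and write $\Gamma_0=\Gamma_0(\mathcal X)$.*

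*(a) Suppose that $\Gamma_0<\infty$. For every distinguishability function $\ell$ and every $F$ that is $\ell$-private on $\mathcal X$, there is a circular $F^\circ$, nonincreasing in $|u|$ and $\ell$-private on $\mathcal X$, such that for all $\alpha>0$,*
$$P(|U^\circ|\le\Gamma_0\alpha)\ge P(|U|\le\alpha),\qquad P(|U^\circ|\le\alpha)\ge\Gamma_0^{-n}P(|U|\le\alpha). \tag{13}$$
*In particular, $\mathbf E\,L(|U^\circ|)\le\mathbf E\,L(\Gamma_0|U|)$ for every nondecreasing $L$.*

*(b) Suppose that $\mathcal X$ is connected and $0<C<\Gamma_0\le\infty$. There are $D,\varepsilon,\alpha$ and a $(D,\varepsilon)$-location private $F$ such that every circular $(D,\varepsilon)$-location private $F^\circ$ violates both inequalities of (13) with $C$ in place of $\Gamma_0$. If $\mathcal X$ is a convex body, $\varepsilon>0$ can be prescribed arbitrarily.*

*Proof.* (a) Apply Lemma 9 with $\rho=\rho_0$ and $\Gamma=\Gamma_0$. By (12), $\int G=\Gamma_0^n$. Consequently
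$$P(|U^\circ|\le\Gamma_0\alpha)=\beta\int_0^\infty\min(\alpha,r(h))^n\,dh\ge\int_0^\infty\operatorname{vol}(A_h\cap B_\alpha)\,dh=P(|U|\le\alpha).$$
For the second inequality, use the first identity with $\alpha/\Gamma_0$ in place of $\alpha$, together with $\min(\alpha/\Gamma_0,r)\ge\min(\alpha,r)/\Gamma_0$. The statement about $L$ follows from the stochastic domination just proved.

(b) Choose $D\in\Delta_{\mathcal X}$ with $C<D/\rho_0(K_D)$. By Proposition 6, $C^n<\Lambda$ for large $\varepsilon$, and for every $\varepsilon$ if $\mathcal X$ is a convex body. Take $F=S_\alpha$ with $\alpha$ as in that proposition. Both $P(|U^\circ|\le C\alpha)$ and $C^nP(|U^\circ|\le\alpha)$ are at most
$$C^n\operatorname{vol}(B_\alpha)\sup F^\circ<\operatorname{vol}(B_\alpha)\,S_\alpha(0)=P(|U|\le\alpha).\qquad∎$$

Theorem 10 implies $\Pi_p\le\Gamma_0^p$. For elongated regions this has the wrong order of magnitude, as Section 7 shows. The other two radii of Lemma 8 give the right order, and the exact value when $p=2$.

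**Theorem 11** (Price of circularity). *For every connected region $\mathcal X$,*
$$\Pi_2(\mathcal X)=\Gamma_2(\mathcal X)^2,$$
*and for every $p>0$,*
$$\Gamma_p(\mathcal X)^p\le\Pi_p(\mathcal X)\le C_{n,p}\,\Gamma_p(\mathcal X)^p.$$
*The upper bounds, including $\Pi_2\le\Gamma_2^2$, also hold for disconnected regions.*

*Proof.* The lower bound $\Pi_p\ge\Gamma_p^p$ follows from Proposition 7 by taking the supremum over $D\in\Delta_{\mathcal X}$.

For the upper bounds we may assume $\Gamma_p<\infty$. Put $m=n+p$, and let $F$ be $\ell$-private with $\Psi_p(F)<\infty$. Suppose that $\rho$ is $\sigma_p$, or is $\rho_2$ with $p=2$, and that
$$\lambda^{-1}\rho_p\le\rho\le\rho_p$$
for some $\lambda\ge1$. Lemma 9 then applies with $\Gamma=\lambda\Gamma_p$, and the resulting function satisfies
$$\Psi_p(F^\circ)=\frac nm\,\Gamma^p\,\frac{\int_0^\infty r(h)^m\,dh}{\int_0^\infty r(h)^n\,dh}.$$
In the numerator we use $r(h)\le\rho_p(A_h)$. In the denominator we use $r(h)\ge\lambda^{-1}\rho_p(A_h)\ge\lambda^{-1}\rho_0(A_h)$. By (12),
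$$\Psi_p(F^\circ)\le\Gamma^p\lambda^n\,\Psi_p(F)=\lambda^m\,\Gamma_p^p\,\Psi_p(F).$$
For $p=2$, take $\rho=\rho_2$ and $\lambda=1$. For general $p$, take $\rho=\sigma_p$ and $\lambda=C_{n,p}^{1/m}$, as permitted by (9). ∎

For the distance loss in the plane, the remaining factor is
$$C_{2,1}=\frac{2/\pi}{\big(\frac2\pi\int_0^{\pi/2}\cos^{1/3}\varphi\,d\varphi\big)^3}\approx1.14.$$

The factor also stays bounded as the dimension grows. A standard normal variable can be written as $N=R\theta_1$, where $R$ is the length of a standard Gaussian vector and is independent of $\theta$. Jensen's inequality, applied to $\theta_1$ and then to $R$, gives
$$C_{n,p}\le\frac{\mathbf E|\theta_1|^p}{e^{p\,\mathbf E\log|\theta_1|}}\le\frac{\mathbf E|N|^p}{e^{p\,\mathbf E\log|N|}}.$$
For $p=1$ the last quantity is below $1.51$.

We can now list the connected regions on which the theorem of [1] needs no modification.

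**Corollary 12** (Regions on which circular noise is always free). *For a connected region $\mathcal X$, the following are equivalent.*

1. *For every distinguishability function $\ell$, every $\ell$-private $F$ and every loss function $L$, some circular $\ell$-private $F^\circ$ has $\Psi(F^\circ,L)=\Psi(F,L)$.*
2. *The closure of $V_{\mathcal X}$ is a ball or the whole space.*

*A convex body has these properties if and only if it has constant width.*

*Proof.* Statement 2 is equivalent to $K_t=B_t$ for all $t\in\Delta_{\mathcal X}$. If this holds, (3) shows that every rotation of an $\ell$-private $F$ is $\ell$-private. As in [1], the average of these rotations is circular and $\ell$-private, and it gives the same law of $|U|$.

Otherwise some $K_t$ with $t\in\Delta_{\mathcal X}$ is a proper closed subset of $B_t$, so $\Gamma_0>1$. Theorem 10(b) with $C=1$ then contradicts Statement 1 for a binary loss.

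Finally, the support function of $V_{\mathcal X}$ is the width function of $\mathcal X$. ∎

Thus a Reuleaux triangle or a circular ring road is as good as a disc, whereas a square is not.

## 6 Generality for a Fixed Distinguishability Function

The preceding results concern the worst case over $\ell$. For a particular $\ell$, chaining short displacements may erase the shape of the region, as was observed in [2] for geo-indistinguishability. We show that circular noise is general exactly when chaining leaves no dependence on direction.

**Theorem 13** (Characterization of generality). *Let $\mathcal X$ be connected, and let $\ell$ be a distinguishability function for which some noise function is $\ell$-private on $\mathcal X$. The following are equivalent.*

1. *For every $\ell$-private $F$ and every loss function $L$, some circular $\ell$-private $F^\circ$ has $\Psi(F^\circ,L)=\Psi(F,L)$.*
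2. *For every $\ell$-private $F$ and every $\alpha>0$, some circular $\ell$-private $F^\circ$ has $P(|U^\circ|\le\alpha)\ge P(|U|\le\alpha)$.*
3. *The chained distinguishability $\kappa(v)$ depends only on $|v|$.*

*Proof.* Assume Statement 3. Then (2) is preserved when $F$ is rotated. Since $\kappa(v)\le\ell(|v|)$ on $V_{\mathcal X}$, every rotation of $F$ is $\ell$-private. Their average proves Statement 1. Statement 1 implies Statement 2 by taking the binary loss.

Assume Statement 2, and put $\kappa^\circ=\kappa_{V^\circ}$. Since $V_{\mathcal X}\subseteq V^\circ$, we have $\kappa^\circ\le\kappa$. A chain in $V^\circ$ can be rotated or contracted without leaving $V^\circ$ or increasing its cost. Therefore $\kappa^\circ(v)=\omega(|v|)$ for a nondecreasing function $\omega$ with $\omega(0)=0$. Let
$$Z=\int e^{-\kappa},\qquad Z^\circ=\int e^{-\kappa^\circ}.$$
We have $Z^\circ>0$, because $\ell$ is finite at some distance in $\Delta_{\mathcal X}$. Integrating (2) over $v$, with $V=V^\circ$, shows that every circular $\ell$-private function satisfies
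$$F^\circ(u)\,Z^\circ\le1\quad\text{for almost every }u. \tag{14}$$
Such a function exists by Statement 2, so $Z^\circ<\infty$.

We show that $\kappa=\kappa^\circ$. Suppose instead that $\kappa(v_0)>\omega(|v_0|)$ for some $v_0$, which is necessarily non-zero. By lower semicontinuity,
$$\kappa(v)>\omega(|v_0|)\ge\kappa^\circ(v)$$
for all $v$ near $v_0$ with $|v|<|v_0|$. These points form a nonempty open set, and hence $Z<Z^\circ$.

For $0<\alpha\le1$, define
$$G_\alpha(u)=\sup_{|b|<\alpha}e^{-c(u-b)}.$$
Each set $\{G_\alpha>h\}$ is a union of open balls, so $G_\alpha$ is measurable. It equals $1$ on the interior of $B_\alpha$. It satisfies (1), because $c(z+v)\le c(z)+\ell(|v|)$ for $v\in V_{\mathcal X}$.

Furthermore, $G_\alpha(u)\le e^{-\omega(\max(|u|-1,0))}$, and this bound is integrable since $Z^\circ<\infty$. As $\alpha\downarrow0$, the functions $G_\alpha$ decrease to $e^{-\kappa}$. Thus $\int G_\alpha\to Z$, and we can fix $\alpha$ with $\int G_\alpha<Z^\circ$.

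The noise function $F=G_\alpha/\int G_\alpha$ is $\ell$-private and has
$$P(|U|\le\alpha)>\operatorname{vol}(B_\alpha)/Z^\circ.$$
By (14), no circular $\ell$-private function reaches this probability. This contradicts Statement 2. Hence $\kappa=\kappa^\circ$, which gives Statement 3. ∎

In the following examples, $\mathcal X$ is a convex body (with nonempty interior) of diameter $W$.

**Example 14.** (Geo-indistinguishability.) Let $\ell(d)=\varepsilon d$. Every vector is a sum of short parallel vectors of $V_{\mathcal X}$, so $\kappa(v)=\varepsilon|v|$. Circular noise functions are therefore general, as was already shown in [2].

**Example 15.** ($(D,\varepsilon)$-location privacy.) Here $\kappa(v)=\varepsilon\min\{k\in\mathbb Z_{\ge0}:v\in kK_D\}$. This function is rotation-invariant exactly when $K_D=V_{\mathcal X}\cap B_D$ is a ball. Hence circular noise functions are general if and only if $\mathcal X$ has width at least $D$ in every direction, or has constant width.

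**Example 16.** (Strictly concave distinguishability.) Let $\ell$ be finite and strictly concave, and suppose that it admits a private noise function. An instance is $\ell(d)=\varepsilon d^{\gamma}$ with $0<\gamma<1$. Then circular noise functions are general only if $\mathcal X$ has constant width.

To see this, suppose that the width is not constant. Choose $v\in V_{\mathcal X}$ and $v'\notin V_{\mathcal X}$, both of length $W$, and let $4\delta$ be the distance from $v'$ to $V_{\mathcal X}$. Consider a chain whose sum $v''$ is within $\delta$ of $v'$. Its total length is at least $3\delta$, even after any one step is deleted.

The steps can be split into two groups, each of total length at least $\delta$. If some step has length at least $\delta$, take it alone as the first group. Otherwise, collect steps until their total length first reaches $\delta$. By subadditivity, concavity and monotonicity of $\ell$, the chain then costs at least $\ell(\delta)+\ell(|v''|-\delta)$. Consequently
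$$\kappa(v')\ge\ell(\delta)+\ell(W-\delta)>\ell(W)\ge\kappa(v),$$
and Theorem 13 applies. On such a region, the positive result of Example 14 fails as soon as the exponent of $d$ drops below $1$.

## 7 Comparison with Averaging over Rotations

The argument of [1] can itself be applied to a convex body of diameter $W$ and minimal width $w$. Since $B_w\subseteq V_{\mathcal X}$, the rotational average of a private function satisfies (1) for $|v|\le w$. Dilating it by $W/w$ makes it private on $\mathcal X$. This gives the dilation factor $W/w$, and the factor $(W/w)^2$ for the mean squared error.

The sharp factors follow from (4). For an $a\times b$ rectangle, $V_{\mathcal X}=[-a,a]\times[-b,b]$, and
$$\Gamma_0=\sqrt{\frac{\pi(a^2+b^2)}{4ab}},\qquad \Pi_2=\sqrt{\frac{3\pi(a^2+b^2)}{8ab}}.$$
For an equilateral triangle of side $1$, the set $V_{\mathcal X}$ is a regular hexagon with area $3\sqrt3/2$ and second moment $5\sqrt3/8$. The table gives rounded values.

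| Planar region | Dilation by averaging | Sharp dilation $\Gamma_0$ | Squared-error factor by averaging | Exact price $\Pi_2$ |
|---|---|---|---|---|
| Constant width | 1 | 1 | 1 | 1 |
| Equilateral triangle | 1.155 | 1.100 | 1.333 | 1.205 |
| Square | 1.414 | 1.253 | 2 | 1.535 |
| $10\times1$ rectangle | 10.05 | 2.816 | 101 | 3.449 |

Consider a rectangle with a large aspect ratio $s=a/b$. Averaging bounds the price for the mean squared error by a quantity of order $s^2$. Matching volumes improves this to order $s$, and the true price has order $s^{1/2}$. For the distance loss the three orders are $s$, $s^{1/2}$ and $s^{1/3}$, the last because $\Gamma_1\sim(\pi s/3)^{1/3}$.

## 8 Conclusion

For nondecreasing distinguishability functions, we have extended the generality theorem of ElSalamouny and Gambs from discs to connected regions in any dimension $n\ge2$. In the worst case over $\ell$, restricting to circular noise costs exactly a dilation by $\Gamma_0(\mathcal X)$, and exactly a factor $\Gamma_2(\mathcal X)^2$ in mean squared error. Either quantity may be infinite, and both worst cases are approached within $(D,\varepsilon)$-location privacy. For a fixed $\ell$ admitting a private noise, the restriction is free for all losses precisely when the chained distinguishability is rotation-invariant.

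Three questions remain open here. For $p\ne2$ we have determined $\Pi_p$ only within the factor $C_{n,p}$. The proof of Theorem 11 would give $\Pi_p=\Gamma_p^p$ for any $p$ such that $\rho_p$ is superadditive on compact symmetric sets. For disconnected regions our upper bounds hold, but we have not proved matching lower bounds. Finally, the lower bounds for power losses are approached as $\varepsilon\to\infty$, and the exact price at a prescribed privacy level may be smaller.

## References

[1] E. ElSalamouny and S. Gambs. Differential privacy models for location-based services. *Transactions on Data Privacy*, 9:15–48, 2016.

[2] E. ElSalamouny and S. Gambs. Optimal noise functions for location privacy on continuous regions. *International Journal of Information Security*, 17, 2018. arXiv:1805.09571.

[3] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis and C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. In *Proc. ACM CCS*, 2013.

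[4] F. Koufogiannis, S. Han and G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

[5] Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62:925–951, 2016.

[6] J. Soria-Comas and J. Domingo-Ferrer. Optimal data-independent noise for differential privacy. *Information Sciences*, 250:200–214, 2013.

[7] A. Kulesza, A. T. Suresh and Y. Wang. General staircase mechanisms for optimal differential privacy. In *Proc. AISTATS*, PMLR 258:4564–4572, 2025.

[8] J. Melbourne, M. Diaz and S. Asoodeh. Optimality of staircase mechanisms for vector queries under differential privacy. Preprint, 2026.

[9] M. Hardt and K. Talwar. On the geometry of differential privacy. In *Proc. ACM STOC*, 2010.

[10] J. Awan and A. Slavković. Structure and sensitivity in differential privacy: comparing $K$-norm mechanisms. *Journal of the American Statistical Association*, 116, 2021.

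[11] C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 6:111–136, 1975.

[12] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[13] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39:355–405, 2002.

[14] H. Hadwiger. Konkave Eikörperfunktionale und höhere Trägheitsmomente. *Commentarii Mathematici Helvetici*, 30:285–296, 1956.
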